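\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\numberwithin{equation}{section}

\title{A short proof of the moment formula for random banded Hessenberg matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
L\'{o}pez-Garc\'{i}a and Prokhorov expressed in terms of Weyl functions the limits of the expected spectral moments of random banded Hessenberg matrices. In their model the bandwidth is fixed, the superdiagonal consists of ones, and the other entries are bounded, independent, and identically distributed on each diagonal. We give a short, self-contained proof of their theorem. It consists of solving one linear system by substitution and counting the translates of a closed path.
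\end{abstract}

\section{Introduction}

Monic polynomials $Q_{n}$ generated by a recurrence with $p+2$ terms,
\begin{equation}\label{eq:rec}
zQ_{n}=Q_{n+1}+a_{n+1}^{(0)}Q_{n}+a_{n}^{(1)}Q_{n-1}+\cdots+a_{n-p+1}^{(p)}Q_{n-p},\qquad n\geq 0,
\end{equation}
with $Q_{0}=1$ and $Q_{n}=0$ for $n<0$, are the characteristic polynomials of the truncations of a banded Hessenberg matrix. Orthogonal polynomials on the real line are of this type with $p=1$, and multiple orthogonal polynomials supply examples with $p\geq 2$, see \cite{NikSor}. This note concerns the zeros of $Q_{n}$ when the coefficients in \eqref{eq:rec} are random.

The model is that of L\'{o}pez-Garc\'{i}a and Prokhorov \cite{LP1}. Fix an integer $p\geq 1$ and compactly supported Borel probability measures $\mu_{0},\ldots,\mu_{p}$ on $\mathbb{C}$. Take three families of random variables
\begin{equation}\label{eq:families}
\mathcal{A}=(a_{n}^{(k)})_{n\geq 1,\,0\leq k\leq p},\qquad
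\mathcal{B}=(b_{n}^{(k)})_{n\geq 1,\,0\leq k\leq p},\qquad
\alpha=(\alpha_{j}^{(k)})_{0\leq j\leq k\leq p}.
\end{equation}
All these variables are jointly independent, and those with superscript $(k)$ have distribution $\mu_{k}$. After discarding a null event, we may suppose that their moduli never exceed a constant $C$.

We write $A(i,j)$ for the entries of a matrix $A$. Let $H$ be the matrix indexed by $\mathbb{N}=\{1,2,\ldots\}$ with
\begin{equation}\label{eq:H}
H(j,j+1)=1,\qquad H(j+k,j)=a_{j}^{(k)},\qquad j\geq 1,\quad 0\leq k\leq p,
\end{equation}
and zeros elsewhere, and let $\widetilde{H}$ be formed from $\mathcal{B}$ by the same rule. The upper left $n\times n$ block $H_{n}$ of $H$ has characteristic polynomial $Q_{n}$. Its eigenvalues $\lambda_{1,n},\ldots,\lambda_{n,n}$, listed with algebraic multiplicity, define the empirical measure
\[
\sigma_{n}:=\frac{1}{n}\sum_{i=1}^{n}\delta_{\lambda_{i,n}}.
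\]
Both $H$ and $\widetilde{H}$ act as bounded operators on $\ell^{2}(\mathbb{N})$. Their Weyl functions are $\phi_{0}\equiv\psi_{0}\equiv 1$ and, for large $|z|$,
\begin{equation}\label{eq:Weyl}
\phi_{j}(z):=(zI-H)^{-1}(1,j),\qquad \psi_{j}(z):=(zI-\widetilde{H})^{-1}(1,j),\qquad 1\leq j\leq p.
\end{equation}
The symbol $[f]_{k}$ stands for the coefficient of $z^{-k}$ in the expansion of $f$ at infinity. We shall prove the main theorem of \cite{LP1}, which reads as follows.

\begin{theorem}[L\'{o}pez-Garc\'{i}a and Prokhorov]\label{theo:main}
Under the assumptions above, put
\begin{equation}\label{eq:W}
W(z):=\frac{1}{z-\sum_{k=0}^{p}\sum_{j=0}^{k}\alpha_{j}^{(k)}\,\phi_{k-j}(z)\,\psi_{j}(z)}.
\end{equation}
Then, for every integer $\ell\geq 0$,
\begin{equation}\label{eq:main}
\lim_{n\rightarrow\infty}\mathbb{E}\left(\int x^{\ell}\,d\sigma_{n}(x)\right)=\mathbb{E}([W]_{\ell+1}).
\end{equation}
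\end{theorem}

The proof also shows that for $n>\ell$ the expectation on the left is exactly $\mathbb{E}([W]_{\ell+1})-c_{\ell}/n$, where $c_{\ell}$ does not depend on $n$.

The heart of the theorem is that $W$ is a diagonal entry of the resolvent of a two-sided matrix $M$. In \cite{LP1} this is derived from expansions of finite determinants, Kalyagin's theorem on Hermite-Pad\'{e} approximation \cite{Kal}, and estimates for the order of approximation at infinity. The same authors later gave a combinatorial proof \cite[Theorem 1.3]{LP2}, which relates the generating series of three families of lattice paths. Kim, L\'{o}pez-Garc\'{i}a and Prokhorov \cite{KLP} treated matrices with several superdiagonals. They reduce the two-sided resolvent to that of an auxiliary one-sided matrix whose corner entries depend on $z$ (Theorem 5.1 there), describe the effect of removing a first row and column, both by paths and by partitioned matrices (Theorems 2.1 and 4.2), and extend the moment asymptotics (Theorem 8.1).

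We obtain the resolvent identity directly from the system $(zI-M)u=\hat{e}_{0}$. As $M$ has a single superdiagonal, the unknown $u_{0}$ determines the unknowns of negative index, these together determine $u_{1}$, and row $0$ is then a scalar equation for $u_{0}$, whose solution is \eqref{eq:W}. This requires no determinants, rational approximants, decomposition of paths, or auxiliary matrix depending on $z$, and no recursion between Weyl functions. The only fact about operators that we use is the Neumann series.

The tools are not new. The matrix $M$ and the statement of the resolvent identity are taken from \cite[Sections 4 and 5]{LP1}. Our substitution is a form of the Schur complement at a single index. For $p=1$ it yields the classical expression for the Green function of a Jacobi operator in terms of its two Weyl functions \cite{Teschl}, and the Schur complement is applied in this way to random tridiagonal matrices in \cite{BabPop}. When $p\geq 2$, deleting one index no longer separates the two half-lines; the point of our proof is that the remaining coupling goes in one direction only, which suffices. For the limit itself we use the usual trace expansion, with closed paths grouped by translation as in Popescu's work on the tridiagonal case \cite{Pop}, see also \cite[Section 3.1]{BabPop}.

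Section~\ref{sec:two} is deterministic and contains the resolvent identity. Theorem~\ref{theo:main} is deduced from it in Section~\ref{sec:random}. Neither section relies on any of the works cited.

\section{The two-sided operator and its resolvent}\label{sec:two}

Here the families \eqref{eq:families} may consist of arbitrary complex numbers of modulus at most $C$. For each $0\leq k\leq p$, extend the sequence $(a_{n}^{(k)})_{n\geq 1}$ to all integer indices by
\begin{equation}\label{eq:glue}
a_{-j}^{(k)}:=\alpha_{j}^{(k)}\quad (0\leq j\leq k),\qquad a_{-k-n}^{(k)}:=b_{n}^{(k)}\quad (n\geq 1).
\end{equation}
Let $M$ be the matrix indexed by $\mathbb{Z}$ that is given by the rule \eqref{eq:H} with $j\in\mathbb{Z}$. By \eqref{eq:glue},
\begin{equation}\label{eq:blocks}
\begin{aligned}
M(i,j)&=H(i,j), && i,j\geq 1,\\
M(-i,-j)&=\widetilde{H}(j,i), && i,j\geq 1,\\
M(i,-j)&=\alpha_{j}^{(i+j)}, && i,j\geq 0,\quad i+j\leq p,
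\end{aligned}
\end{equation}
and the only other nonzero entries are $M(-1,0)=M(0,1)=1$.

Set $R:=1+(p+1)C$. Each of $M$, $H$, $\widetilde{H}$ and the transpose $\widetilde{H}^{T}$ is the sum of its $p+2$ diagonals, so its norm on $\ell^{2}$ is at most $R$. Hence, if $A$ is any of these four matrices,
\begin{equation}\label{eq:Neumann}
(zI-A)^{-1}=\sum_{\ell=0}^{\infty}\frac{A^{\ell}}{z^{\ell+1}},\qquad |z|>R.
\end{equation}
In particular, $(zI-\widetilde{H}^{T})^{-1}$ is the transpose of $(zI-\widetilde{H})^{-1}$. We denote the standard bases of $\ell^{2}(\mathbb{N})$ and $\ell^{2}(\mathbb{Z})$ by $\{e_{i}\}$ and $\{\hat{e}_{i}\}$, respectively.

\begin{lemma}\label{lem:resolvent}
For $|z|>R$, the denominator in \eqref{eq:W} is nonzero and $W(z)=(zI-M)^{-1}(0,0)$. Consequently,
\begin{equation}\label{eq:coeff}
[W]_{\ell+1}=M^{\ell}(0,0),\qquad \ell\geq 0.
\end{equation}
\end{lemma}

\begin{proof}
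Let $u\in\ell^{2}(\mathbb{Z})$ be the solution of $(zI-M)u=\hat{e}_{0}$, so that $u_{0}=(zI-M)^{-1}(0,0)$. Write
\[
u^{-}:=(u_{-j})_{j\geq 1},\qquad u^{+}:=(u_{j})_{j\geq 1},\qquad
v_{i}:=\sum_{j=0}^{p-i}\alpha_{j}^{(i+j)}\,u_{-j}\quad (0\leq i\leq p).
\]
By \eqref{eq:blocks}, the rows of the system with negative, positive, and zero index say, respectively,
\[
(zI-\widetilde{H}^{T})\,u^{-}=u_{0}\,e_{1},\qquad
(zI-H)\,u^{+}=\sum_{i=1}^{p}v_{i}\,e_{i},\qquad
zu_{0}-v_{0}-u_{1}=1.
\]
By the definition \eqref{eq:Weyl}, the first equation gives $u_{-j}=\psi_{j}u_{0}$ for $1\leq j\leq p$, and the second gives $u_{1}=\sum_{i=1}^{p}\phi_{i}v_{i}$. Since $\phi_{0}=\psi_{0}=1$, the third becomes
\[
1=zu_{0}-\sum_{i=0}^{p}\phi_{i}\,v_{i}
=u_{0}\Big(z-\sum_{i=0}^{p}\sum_{j=0}^{p-i}\alpha_{j}^{(i+j)}\,\phi_{i}\,\psi_{j}\Big).
\]
With $k=i+j$, the last factor is the denominator in \eqref{eq:W}. It is therefore nonzero, and $u_{0}=W(z)$. Now \eqref{eq:coeff} follows from \eqref{eq:Neumann}.
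\end{proof}

\section{Random matrices and their moments}\label{sec:random}

We return to the random families of the introduction. The extension \eqref{eq:glue} uses each variable of $\alpha$ and $\mathcal{B}$ exactly once. Thus the $a_{n}^{(k)}$, $n\in\mathbb{Z}$, $0\leq k\leq p$, are independent, and $a_{n}^{(k)}$ has distribution $\mu_{k}$. It follows that the joint distribution of the entries of $M$ is unchanged when the same integer is added to all row and column indices.

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Let $\Gamma$ be the finite set of integer sequences $\gamma=(\gamma_{0},\ldots,\gamma_{\ell})$ such that $\gamma_{0}=\gamma_{\ell}=0$ and $-p\leq\gamma_{t}-\gamma_{t-1}\leq 1$ for $1\leq t\leq \ell$. For $\gamma\in\Gamma$ and $i\in\mathbb{Z}$, put
\[
w_{i}(\gamma):=\prod_{t=1}^{\ell}M(i+\gamma_{t-1},\,i+\gamma_{t}),\qquad r(\gamma):=\max\gamma-\min\gamma,
\]
an empty product being $1$. We have $r(\gamma)\leq\ell$, because $\gamma$, read cyclically, passes from its minimum to its maximum in at most $\ell$ steps, each rising by at most $1$.

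Since $H_{n}$ is the restriction of $M$ to the indices $1,\ldots,n$, matrix multiplication gives
\[
M^{\ell}(0,0)=\sum_{\gamma\in\Gamma}w_{0}(\gamma),\qquad
\tr(H_{n}^{\ell})=\sum_{\gamma\in\Gamma}\ \sum_{i=1-\min\gamma}^{n-\max\gamma}w_{i}(\gamma).
\]
For $n>\ell$ the inner sum has $n-r(\gamma)$ terms, and by translation invariance each has expectation $\mathbb{E}(w_{0}(\gamma))$. Using \eqref{eq:coeff}, we obtain
\[
\mathbb{E}\left(\int x^{\ell}\,d\sigma_{n}(x)\right)=\frac{1}{n}\,\mathbb{E}(\tr(H_{n}^{\ell}))
=\sum_{\gamma\in\Gamma}\Big(1-\frac{r(\gamma)}{n}\Big)\mathbb{E}(w_{0}(\gamma))
=\mathbb{E}([W]_{\ell+1})-\frac{c_{\ell}}{n},
\]
where $c_{\ell}:=\sum_{\gamma\in\Gamma}r(\gamma)\,\mathbb{E}(w_{0}(\gamma))$. Letting $n\rightarrow\infty$ proves \eqref{eq:main}.
\end{proof}

For completeness, we recover the two consequences that accompany the theorem in \cite{LP1}.

\begin{corollary}
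Under the assumptions of Theorem~\ref{theo:main}, for $|z|>R$ we have
\begin{equation}\label{eq:Cauchy}
\lim_{n\rightarrow\infty}\mathbb{E}\left(\int\frac{d\sigma_{n}(x)}{z-x}\right)=\mathbb{E}(W(z)).
\end{equation}
If, in addition, every $H_{n}$ almost surely has real spectrum, then the mean measures $\mathbb{E}\sigma_{n}$ converge weakly to a probability measure on $[-R,R]$.
\end{corollary}

\begin{proof}
Since $\|H_{n}\|\leq\|M\|\leq R$, both $\int x^{\ell}\,d\sigma_{n}(x)$ and $[W]_{\ell+1}=M^{\ell}(0,0)$ have modulus at most $R^{\ell}$. We may therefore expand both sides of \eqref{eq:Cauchy} in powers of $1/z$ and apply \eqref{eq:main} term by term. In the real case, the $\mathbb{E}\sigma_{n}$ are probability measures on $[-R,R]$ whose moments converge, so they converge weakly by the Weierstrass approximation theorem and the Riesz representation theorem.
\end{proof}

\end{document}
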